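# MINIMISING COPOSITIVE QUADRATIC FUNCTIONALS OVER IRREDUCIBLE SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

On an irreducible symmetric cone of rank at least two, we determine all copositive quadratic forms for which the form plus a linear term attains its minimum whenever it is bounded below on each half-line of the cone. They are the strictly copositive forms, the convex forms with a kernel of one explicit kind, and the forms vanishing on every extreme ray. As an application, we find all self-adjoint copositive operators on such a cone for which Lemke's existence theorem for linear complementarity problems remains true.

## 1. INTRODUCTION

Let $H$ be a simple Euclidean Jordan algebra of rank $n\ge2$, and let $K$ be its cone of squares. Thus $K$ is a Lorentz cone, a cone of real, complex or quaternionic positive semidefinite matrices, or the exceptional cone of dimension 27. For a self-adjoint operator $T$ on $H$ and $q\in H$, put
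$$Q(x)=\langle Tx,x\rangle,\qquad f_q(x)=\langle Tx+q,x\rangle .$$
No $f_q$ is bounded below on $K$ unless $T$ is *copositive* (that is, $Q\ge0$ on $K$). **We assume throughout that $T$ is self-adjoint and copositive.** Let
$$Z=\{d\in K: Q(d)=0\},\qquad Z^*=\{q:\langle q,d\rangle\ge0\ \ \forall d\in Z\}.$$

The functional $f_q$ is bounded below on each half-line in $K$ exactly when $q\in Z^*$. If $q$ is positive on $Z\setminus\{0\}$, then $\{x\in K:f_q(x)\le0\}$ is compact and the minimum is attained. The question is what happens on the boundary of $Z^*$.

On a polyhedral cone, a quadratic functional that is bounded below attains its minimum (Frank and Wolfe [6]), and the condition $q\in Z^*$ is already enough (Eaves [4]). On any other closed convex cone in finite dimensions, some functional violates these theorems [14, Corollary 6]; see [8] for the analogue in complementarity. One must therefore ask for which *operators* they survive. Gowda [7] proved attainment under a closedness condition when $T$ is *copositive plus*, that is, when $Z\subseteq\operatorname{Ker}T$. Closedness of linear images of the semidefinite cone was later characterised by Pataki [15]. (See [11, 13] for extensions to sets with one nonlinear convex constraint.)

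Theorem 1 lists the operators for which Eaves' theorem holds on $K$, without assuming that they are convex or copositive plus. For the weaker Frank–Wolfe property, Theorem 2 gives a necessary condition. This condition is also sufficient for copositive plus operators and on Lorentz cones, but not in general. Theorem 3 treats the complementarity problem. Products of several cones are not considered.

## 2. THE FORMS FOR WHICH THE MINIMUM IS ATTAINED

Let $e$ be the unit of $H$, let $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and let $P$ be the quadratic representation. An idempotent $c$ gives the Peirce decomposition
$$H=H_c\oplus B_c\oplus H_{e-c},\qquad x=x_1+x_{1/2}+x_0,$$
where the subscripts are the eigenvalues of multiplication by $c$. For matrices, these are the upper left, off-diagonal and lower right blocks. Put $K_c=K\cap H_c$ and $D_c=H_c\oplus B_c$.

A *change of variable* replaces $(T,q)$ by $(\Gamma^*T\Gamma,\Gamma^*q)$, where $\Gamma$ is a linear automorphism of $K$. It does not affect any of our questions.

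**THEOREM 1.** *The following are equivalent:*

(i) *$f_q$ attains its minimum on $K$ for every $q\in Z^*$;*

(ii) *the set of $q$ for which $f_q$ attains its minimum on $K$ is closed;*

(iii) *one of the following holds:*

- (a) *$Z=\{0\}$;*
- (b) *$Q\ge0$ on $H$ and, after a change of variable, $\operatorname{Ker}T=\{x:x_1\in\mathbb Rc\}$ for an idempotent $c$ of rank at least two (possibly $c=e$);*
- (c) *$Q$ vanishes on every element of rank one.*

If $x/2$ minimises $f_q$ on $K$, then
$$x\in K,\qquad Tx+q\in K,\qquad\langle Tx+q,x\rangle=0.\tag{2.1}$$
We shall deduce (iii) from the weaker assumption that (2.1) is solvable for every $q\in Z^*$.

We use the following standard facts; see [5], and [9] for (J2).

**(J1)** If $c$ has rank $r$, then $H_c$ is a simple algebra, $K_c$ is a face of $K$, and $\dim B_c=\delta r(n-r)$. The integer $\delta\ge1$ is the same for $H$ and the algebras $H_c$. The *support* of $d\in K$ is the smallest idempotent $c$ with $d\in H_c$. For this $c$, we have $H_{e-c}=\{x:x\circ d=0\}$ and $K_{e-c}=K\cap\{d\}^\perp$.

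**(J2)** If $x_1$ is interior to $K_c$, then $x\in K$ if and only if the Schur complement $x_0-P(x_{1/2})x_1^{-1}$ lies in $K_{e-c}$. The rank of $x$ is $r$ plus the rank of this complement. In particular, if $d\in K$ has support $c$, the closure of $K+\mathbb Rd$ is $K_{e-c}+D_c$.

**(J3)** Rank is subadditive on $K$, and $x\mapsto x_1$ maps $K$ into $K_c$ without raising rank. Any element of $K$ can be carried to an idempotent by an automorphism of $K$. Hence, if $x,y\in K$ and $\operatorname{rank}(x+y)=\operatorname{rank}x+\operatorname{rank}y$, an automorphism carries $x,y$ to orthogonal idempotents (make $x+y$ idempotent).

**(J4)** The idempotents of rank $r$ form a compact connected analytic manifold $\mathcal I_r$, with tangent space $B_c$ at $c$. On the elements of $K$ of rank $r$ the support map is smooth, and its derivative at $c$ is $u\mapsto u_{1/2}$.

We also use three facts from [3]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is $C^1$ for large arguments. A nonempty semialgebraic set is a $C^2$ submanifold near some of its points.

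Let $d\in Z$ have support $c$. Since $d$ minimises $Q$ on $K$, we have $Td\in K_{e-c}$. For $a\in H_c$ and large $t$, it follows that $Q(a)=Q(a+td)\ge0$. Thus
$$Q\ge0\ \text{ on }H_c.\tag{2.2}$$
Call $d\ne0$ a *minimal zero* if the null space of $Q$ on $H_c$ is $\mathbb Rd$. (The term is used for the orthant in [10].) If $d\neq0$ is not minimal, moving both ways along a traceless null direction writes $d$ as a sum of two zeros of lower rank. So every zero is a sum of minimal zeros.

On $D_c$ define
$$Q_d(u)=Q(u)+2\langle Td,P(u_{1/2})d^{-1}\rangle,$$
the inverse being taken in $H_c$. The last term is nonnegative; it is the usual curvature term in second order optimality conditions [1]. By (J2), $Q_d(u)$ is the lower limit of $\varepsilon^{-2}Q(d+\varepsilon u')$ as $\varepsilon\downarrow0$ and $u'\to u$ with $d+\varepsilon u'\in K$. Hence $Q_d\ge0$.

Call $d$ *flat* if
$$H_c+\operatorname{Ker}Q_d=D_c.$$
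The description by a lower limit shows that flatness is preserved by changes of variable. It is also preserved when $Q$ is restricted to an algebra $H_b$ containing $d$.

We next record some estimates. Suppose that an idempotent $c\ne e$ is a minimal zero, and put $p=e-c$. Below, $C$ denotes various constants independent of $x$ and of the parameter $\lambda$. For $x\in K$ write
$$m=\langle p,x\rangle,\qquad x_1=tc+a,\qquad x^{1/2}=\sigma c+h,\qquad \operatorname{tr}a=\operatorname{tr}h_1=0.$$
Then $t,\sigma\ge0$ and $\|x_0\|\le m$. We have $Q(x)\ge Q(x-tc)$, and $Q$ is positive definite on the traceless part of $H_c$. Therefore
$$\|a\|\le C\big(\eta+\|x_{1/2}\|+m\big)\tag{2.3}$$
with $\eta=\sqrt{Q(x)}$. We claim that (2.3), for any $\eta\ge0$, implies
$$\|h\|^2\le C(\eta+m).\tag{2.4}$$

To see this, put $g=x^{1/2}$. Then $m=\|g_0\|^2+\frac12\|g_{1/2}\|^2$, and so
$$\|x_1-g_1^2\|\le Cm,\qquad \|x_{1/2}\|\le C\big(\|g_1\|\sqrt m+m\big).\tag{2.5}$$
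If $\gamma\ge\gamma'\ge0$ are the extreme eigenvalues of $g_1$ in $H_c$, then $\gamma(\gamma-\gamma')\le\gamma^2-\gamma'^2$. Hence
$$\|g_1\|\,\|h_1\|\le C(\|a\|+m)\le C\big(\eta+m+\|g_1\|\sqrt m\big).$$
Since $\|h_1\|\le\|g_1\|$, either $\|h_1\|\le2C\sqrt m$ or $\|h_1\|^2\le2C(\eta+m)$. As $\|h\|^2\le\|h_1\|^2+2m$, this proves (2.4).

Now put $u=2c\circ h\in D_c$, so that $x=\sigma^2c+\sigma u+h^2$ and $\langle p,h^2\rangle=m$. For all real $\tau$,
$$0\le Q\big((\tau c+h)^2\big)=\tau^2A+2\tau\langle Tu,h^2\rangle+Q(h^2),$$
where $A=Q(u)+2\langle Tc,h^2\rangle$. Here $A\ge Q_c(u)$, because $(h^2)_0=P(u_{1/2})c+h_0^2$. The discriminant is nonpositive, and the value at $\tau=\sigma$ is $Q(x)$. Consequently
$$|\langle Tu,h^2\rangle|\le C\sqrt A\,\|h\|^2,\qquad \sigma\sqrt A\le\sqrt{Q(x)}+C\|h\|^2.\tag{2.6}$$

**LEMMA 1.** *Let $c$ and $p$ be as above, and let $0\ne w\in B_c$. Then there are arbitrarily large $\lambda$ for which (2.1) has no solution with $q=w+\lambda p$.*

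**PROOF:** Suppose not. Choose solutions $x=x(\lambda)$ that are $C^1$ for large $\lambda$, and put $s=Tx+w+\lambda p$. For fixed $\lambda$, the nonnegative function $\mu\mapsto\langle x(\lambda),s(\mu)\rangle$ vanishes at $\mu=\lambda$. Hence $\langle x,Tx'+p\rangle=0$, that is,
$$\frac{d}{d\lambda}Q(x)=-2m.$$
Since $Q(x)\ge0$, it follows that $Q(x)$ is bounded and that $m\to0$ along some sequence $\lambda\to\infty$.

We have $s_1\in K_c$ and $\operatorname{tr}s_1=\langle Tc,x\rangle\le Cm$. Also
$$s_1=(Ta)_1+\big(T(x_{1/2}+x_0)\big)_1,$$
and $a\mapsto(Ta)_1$ is injective on the traceless part of $H_c$. So (2.3) holds with $\eta=0$, and $\|h\|^2\le Cm$. If $m=0$, then $x=\sigma^2c$, whence $s_1=0$ and $s_{1/2}=w$. This is impossible for $s\in K$. Thus $m>0$.

The nonnegative function $\kappa\mapsto\langle s,(\kappa^{-1}\sigma c+\kappa h)^2\rangle$ vanishes at $\kappa=1$. Differentiating there gives
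$$\langle s,h^2\rangle=\sigma^2\langle s,c\rangle=\sigma^2\langle Tc,h^2\rangle.$$
When the left side is expanded, the term on the right cancels. By (2.6),
$$\lambda m=-\sigma\langle Tu,h^2\rangle-Q(h^2)-\langle w,h^2\rangle\le Cm\big(\sqrt{Q(x)}+m+1\big).$$
Dividing by $m$ shows that $\lambda$ is bounded along our sequence, a contradiction. ∎

**LEMMA 2.** *If some minimal zero is not flat, there is a $q$ such that $f_q$ is bounded below on $K$ and (2.1) has no solution.*

**PROOF:** We may take the zero to be an idempotent $c$, and then $c\ne e$. Choose $0\ne w\in D_c$ orthogonal to $H_c+\operatorname{Ker}Q_c$. Then $w\in B_c$, and $|\langle w,u\rangle|\le C\sqrt{Q_c(u)}$ on $D_c$. By (2.4) and (2.6),
$$|\langle w,x\rangle|\le\sigma|\langle w,u\rangle|+C\|h\|^2\le C\big(\sqrt{Q(x)}+m\big)\qquad(x\in K).$$
So $f_{w+\lambda p}\ge Q-C\sqrt Q$ on $K$ for all large $\lambda$. Now apply Lemma 1. ∎

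**LEMMA 3.** *Suppose that $Z\neq\{0\}$ and that (2.1) is solvable for every $q\in Z^*$. Let $\rho$ be the largest rank of a minimal zero, and suppose that $\rho<n$. Then the supports of the minimal zeros of rank $\rho$ contain a nonempty open subset of $\mathcal I_\rho$.*

**PROOF:** These zeros form a semialgebraic set. Choose a point near which this set is a $C^2$ manifold. After a change of variable the point is an idempotent $c$. Let $\Lambda$ be the tangent space there. By (J4), it suffices to show that $u\mapsto u_{1/2}$ maps $\Lambda$ onto $B_c$.

Otherwise, some $0\ne w\in B_c$ is orthogonal to $\Lambda$. A minimal zero $z$ close to $c$ has rank at least $\rho$, so it lies on the manifold. Therefore
$$|\langle w,z\rangle|\le C\|z-c\|^2.$$
After enlarging $C$, this holds for all minimal zeros of trace $\rho$, since they form a bounded set.

For such $z$ we have $t=1-m/\rho$, so (2.3) and (2.5) give $\|z-c\|^2\le C\langle p,z\rangle$. Thus, for all large $\lambda$, the element $w+\lambda p$ is nonnegative on all minimal zeros, and so belongs to $Z^*$. This contradicts Lemma 1. ∎

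The next lemma is where convexity is forced.

**LEMMA 4.** *Suppose that $n\ge3$ and that all minimal zeros are flat. Suppose also that, for every $\nu$ in a nonempty open set $O\subseteq\mathcal I_1$, there is a minimal zero $d_\nu$ with support $e-\nu$. Then $Q\ge0$ on $H$, and there is a zero of rank one.*

**PROOF:** We have $Td_\nu=\mu(\nu)\nu$ with $\mu(\nu)\ge0$.

*Case 1: $\mu$ vanishes at no more than one point.* We show that this case is impossible.

Shrink $O$ so that $\mu>0$ on it. By analyticity $O$ spans $H$, so $T$ is invertible. Put $J=T^{-1}$. The identity
$$(J\nu)\circ\nu=0\tag{2.7}$$
holds on $O$, and hence on $\mathcal I_1$. Let
$$\Omega=\{\nu\in\mathcal I_1:J\nu+\nu\in\operatorname{int}K\}.$$
This is an open set containing $O$. For $\nu\in\Omega$, the element $J\nu$ is a zero with support $e-\nu$. By (2.2) and continuity,
$$Q\ge0\ \text{ on }H_{e-\nu}\qquad(\nu\in\operatorname{cl}\Omega).\tag{2.8}$$

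Let $\nu$ be a boundary point of $\Omega$. Then $d=J\nu$ is a zero of rank $r$, where $1\le r\le n-2$. We claim that $r=1$.

Write $d$ as a sum of minimal zeros $d_i$. The elements $Td_i\in K$ add up to $\nu$, so they are multiples of $\nu$. Hence each $d_i$ is a multiple of $d$. Thus $d$ is minimal, and therefore flat. If $c$ is its support, the space
$$N=\operatorname{Ker}Q_d\cap H_{e-\nu}$$
contains $d$ and projects onto $B_c\cap H_{e-\nu}$. So $\dim N\ge1+\delta r(n-r-1)$.

Let $u\in N$. Since $P(u_{1/2})d^{-1}\in H_{e-\nu}$ and $Td=\nu$, the nonnegative forms $Q_d$ and $Q_d-Q$ on $D_c$ both vanish at $u$. So $u$ lies in both kernels, whence $Q(u)=0$ and $Tu\perp D_c$. By (2.8), also $Tu\perp H_{e-\nu}$. Thus $T$ maps $N$ injectively into $H_{e-c}\cap D_\nu$, which has dimension $1+\delta(n-r-1)$. This forces $r=1$.

Next we claim that $\Omega$ has at most one boundary point. Two such points would give nonproportional zeros $v,v'$ of rank one. Let $b$ be the support of $v+v'$. Then $Q$ vanishes on all rank one elements of $K_b$. To check this we may assume, by (J3), that $v,v'$ are orthogonal idempotents. By (J2), the elements in question are the positive multiples of $v'$ and of
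$$x(\varepsilon)=v+\varepsilon y+\varepsilon^2P(y)v\qquad(y\in B_v\cap H_b),$$
where $P(y)v\in\mathbb Rv'$. Flatness of $v$ means that $Q_v=0$. Since also $Q(v')=0$, the nonnegative polynomial $Q(x(\varepsilon))$ is a multiple of $\varepsilon^3$, and so it vanishes.

Now take $\nu\in O$. Its component in $H_b$ has rank at most one, so some rank one element of $K_b$ is orthogonal to $\nu$. This element is a zero in $H_{e-\nu}$. That contradicts the minimality of $d_\nu$, whose rank is at least two, and proves the claim.

Since $\dim\mathcal I_1\ge2$, removing a point does not disconnect $\mathcal I_1$. Hence $\Omega$ is dense. By (2.8), $Q\ge0$ on every noninvertible element of $H$.

Fix $\nu\in\Omega$ and $0\ne y\in B_\nu$. Differentiating (2.7) in the direction $y$, and pairing the result with $y$, gives
$$\langle Jy,y\rangle=-2\langle J\nu,y^2\rangle<0.$$
The inequality is strict because $\langle e-\nu,y^2\rangle=\frac12\|y\|^2$. Also $\langle J\nu,y\rangle=\langle J\nu,\nu\rangle=0$. Therefore
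$$Q(Jy+tJ\nu)=\langle Jy,y\rangle<0\qquad(t\in\mathbb R),$$
and $Jy+tJ\nu$ is always invertible. But $J\nu\in K$ has rank $n-1\ge2$. So the second largest eigenvalue of $Jy+tJ\nu$ is positive for large positive $t$ and negative for large negative $t$. This is a contradiction.

*Case 2: $\mu$ vanishes at two points $\nu,\nu'$.* Then $d_\nu+d_{\nu'}$ is an interior point of $K$ lying in $L=\operatorname{Ker}T$. By (2.2), $Q\ge0$ on $H$, and $Z=L\cap K$.

Since $\dim L\ge2$, each minimal zero has some rank $r<n$. If $c$ is its support, flatness gives
$$1+\delta r(n-r)=\dim(L\cap D_c)\le\dim L-1.$$
Equality holds for $d_\nu$, since $D_c$ is then a hyperplane. Hence $\dim L=2+\delta(n-1)$, and every minimal zero has rank $1$ or $n-1$.

Suppose that rank one does not occur. Then every nonzero noninvertible zero is minimal and has rank $n-1$. Consider the nonempty closed set
$$\Omega'=\{\nu\in\mathcal I_1:Z\cap H_{e-\nu}\ne\{0\}\}.$$
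It is also open. Indeed, $L\cap H_{e-\nu'}\ne\{0\}$ for every $\nu'\in\mathcal I_1$, by counting dimensions. As $\nu'\to\nu\in\Omega'$, suitably signed unit vectors $z$ in this space tend to the unit zero with support $e-\nu$. Eventually $z+\nu'\in\operatorname{int}K$, and so $z\in K$.

Thus $\Omega'=\mathcal I_1$, and every nonzero noninvertible element of $L$ lies in $\pm K$ and has rank $n-1$. The second largest eigenvalue therefore never vanishes on the connected set $L\setminus\{0\}$. But this set meets both $\operatorname{int}K$ and $-\operatorname{int}K$, a contradiction. ∎

The last lemma supplies sufficiency. Part (i) is essentially Theorem 1 of [7], and part (ii) is an instance of the closedness criteria in [15]. We include the short proofs.

**LEMMA 5.** *Let $T$ be copositive plus. Put $L=\operatorname{Ker}T$ and $M=L\cap\{q\}^\perp$.*

(i) *If $q\in Z^*$ and $K+M$ is closed, then $f_q$ attains its minimum on $K$.*

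(ii) *Suppose that $D_b\subseteq L+H_b$ whenever $b$ is the support of a minimal zero. Then $K+M$ is closed for every $q\in K+\operatorname{Ran}T$.*

**PROOF:** (i) Since $f_q$ is constant along $M$, it suffices to minimise it on the closed cone $(K+M)\cap M^\perp$. A zero $z$ of $Q$ in this cone lies in $Z+M\subseteq L$. So $\langle q,z\rangle\ge0$, with equality only if $z\in M$, that is, $z=0$. Hence the part of this cone where $f_q\le0$ is compact.

(ii) Write $q=s+Ta$ with $s\in K$, so that $M=L\cap\{s\}^\perp$. Choose $d\in K\cap M$ of largest rank, and let $b$ be its support. If $d$ is the sum of minimal zeros with supports $b_i$, then $D_b=\sum D_{b_i}$, as one sees by taking orthogonal complements and using (J1). Thus $D_b\subseteq L+H_b$. Since $s\perp D_b$, we get $D_b\subseteq M+H_b$.

As $K+\mathbb Rd=K+H_b$, it follows that
$$K+M=K_{e-b}+(H_b+M).$$
If $y\in K_{e-b}$ and $y-a'\in M$ with $a'\in H_b$, then $y-a'+td\in K\cap M$ for large $t$. The choice of $d$ forces $y=0$. So the closed cone $K_{e-b}$ meets the subspace $H_b+M$ only at $0$, and their sum is closed. ∎

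**PROOF OF THEOREM 1:** The set in (ii) is contained in $Z^*$, and it contains $q+\varepsilon e$ for all $q\in Z^*$ and $\varepsilon>0$. So (i) and (ii) are equivalent.

Assume (iii). In case (a), every $f_q$ is coercive on $K$. In case (c), $Z^*=K$, and $0$ minimises $f_q$ for every $q\in Z^*$.

In case (b), $L=\operatorname{Ker}T$ contains $e$, so $Z^*=K+\operatorname{Ran}T$. By Lemma 5, it suffices to check that $D_b\subseteq L+H_b$ when $b$ is the support of a zero $z$. If $z_1=0$, then $D_b\subseteq D_{e-c}\subseteq L$. Otherwise $z_1$ is a positive multiple of $c$. Subtracting from $z$ its Schur complement gives $z'\in K_b$, of the same rank as $c$, with $z'+e-c\in\operatorname{int}K$. By (J3), an automorphism carries $z'$ and $e-c$ to complementary idempotents. Hence $H=H_b+D_{e-c}\subseteq H_b+L$. This proves (i).

Conversely, assume only that (2.1) is solvable for every $q\in Z^*$, and that $Z\ne\{0\}$. By Lemma 2, all minimal zeros are flat. Let $\rho$ be their largest rank. If $\rho=n$, then (2.2) gives (b) with $c=e$. If $\rho=1$, then Lemma 3 shows that $Q$ vanishes on an open subset of $\mathcal I_1$, and analyticity gives (c).

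Suppose that $1<\rho<n$, and let $U\subseteq\mathcal I_\rho$ be the open set given by Lemma 3. Take $c\in U$ and a minimal zero $d$ with support $c$. For each rank one idempotent $\nu\in H_{e-c}$, Lemma 4 applies to the restriction of $Q$ to $H_{c+\nu}$. So $Q\ge0$ there, which gives $\langle Td,\nu\rangle=0$. Since $Td\in K_{e-c}$, we conclude that $Td=0$.

By analyticity, no nonzero element of $K$ is orthogonal to every $c\in U$. Hence a finite sum of the zeros just considered is interior to $K$. It lies in $\operatorname{Ker}T$, so (2.2) shows that $Q\ge0$ on $H$.

It remains to identify the kernel. Fix $c$ and $d$ as above, and write $e-c=\nu_1+\dots+\nu_{n-\rho}$ with orthogonal idempotents of rank one. Lemma 4 gives a rank one zero $v_j\in H_{c+\nu_j}$ for each $j$. It does not lie in $H_c$, so $d+v_j$ has support $c+\nu_j$. Put $y=\sum v_j$. Then $d+y\in\operatorname{int}K$ and $\operatorname{rank}y\le n-\rho$. By (J3) we may assume, after a change of variable, that $d=c$ and $y=e-c$.

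If $b_j$ is the support of $v_j$, flatness gives $D_{b_j}\subseteq\operatorname{Ker}T$. Hence $D_{e-c}=\sum D_{b_j}\subseteq\operatorname{Ker}T$. Since $H_c\cap\operatorname{Ker}T=\mathbb Rc$, we obtain (b). ∎

The following example shows that an open set of supports, as in Lemma 3, does not by itself force convexity.

**Example.** On real symmetric $3\times3$ matrices, let $G=\operatorname{diag}(1,1,-1)$ and
$$Q(x)=\operatorname{tr}\big((Gx)^2\big)-\tfrac12(\operatorname{tr}Gx)^2.$$
For $x\in K$, the eigenvalues of $x^{1/2}Gx^{1/2}$ are $\alpha,\beta,-\gamma$ with $\alpha,\beta,\gamma\ge0$. Then
$$Q(x)=\tfrac12(\alpha-\beta)^2+\tfrac12\gamma^2+\gamma(\alpha+\beta)\ge0.$$
Every plane on which $G$ is positive definite is the range of a minimal zero. However, $Q(G)<0$ and $Q(vv^{\mathsf T})=\frac12(v^{\mathsf T}Gv)^2$. So none of (a), (b), (c) holds, and Eaves' theorem fails for this form.

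**Remark.** In every $H$, the form $(\operatorname{tr}x)^2-\operatorname{tr}(x^2)$ is of type (c). For real symmetric matrices, the forms vanishing in rank one are the combinations of $2\times2$ minors. These are the forms $\sum R_{ijkl}x_{ik}x_{jl}$ with $R$ an algebraic curvature tensor. At $x=\sum v_iv_i^{\mathsf T}$, such a form equals $\sum_{i,j}R(v_i,v_j,v_i,v_j)$. So in this algebra, type (c) consists exactly of the curvature tensors with nonnegative sectional curvature.

## 3. FUNCTIONALS THAT ARE BOUNDED BELOW

Say that $T$ has the *Frank–Wolfe property* if every $f_q$ that is bounded below on $K$ attains its minimum there. For copositive plus operators, the next theorem is a converse to the result of [7]. We state the closedness condition in the form in which it is used in the proofs there.

**THEOREM 2.** *If $T$ has the Frank–Wolfe property, then every minimal zero is flat. If $T$ is copositive plus, the following are equivalent:*

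(i) *$T$ has the Frank–Wolfe property;*

(ii) *every minimal zero is flat;*

(iii) *$K+(\operatorname{Ker}T\cap\{q\}^\perp)$ is closed whenever $f_q$ is bounded below on $K$.*

**PROOF:** The first assertion follows from Lemma 2, and (iii) implies (i) by Lemma 5(i).

Assume (ii), and let $d$ be a minimal zero with support $b$. Since $Td=0$, we have $Q_d=Q$ on $D_b$. Moreover $Q\ge0$ on the closure of $K+\mathbb Rd$, which contains $K+D_b$. If $u\in D_b$ and $Q(u)=0$, then $Q(x)+2t\langle Tu,x\rangle\ge0$ for all $x\in K$ and $t\in\mathbb R$. So $Tu=0$. Thus flatness gives the hypothesis of Lemma 5(ii).

Now let $f_q$ be bounded below on $K$. Minimising along rays gives
$$\langle q,x\rangle\ge-C\sqrt{Q(x)}\ge-C'\|Tx\|\qquad(x\in K).$$
By separation, $q$ belongs to the closed convex set $K+\{Ta:\|a\|\le C'\}$. Lemma 5(ii) now gives (iii). ∎

**COROLLARY.** *Let $K$ be a Lorentz cone ($n=2$). Then $T$ has the Frank–Wolfe property if and only if either there is no zero of rank one, or*
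$$Q(x)=\alpha\det x+\beta\langle p,x\rangle^2$$
*for some $\alpha,\beta\ge0$ and some idempotent $p$ of rank one.*

**PROOF:** If there is no zero of rank one, then $Q$ is of type (a) or (b). Otherwise, let the rank one idempotent $c$ be a zero, and put $p=e-c$. Write $x=tc+y+mp$ with $y\in B_c$, so that $\det x=tm-\frac12\|y\|^2$. Put $\beta=Q(p)$ and write $Tc=\frac12\alpha p$.

If $T$ has the property, then $c$ is flat, so $Q(y)=-\frac12\alpha\|y\|^2$. Thus
$$Q(x)=\alpha\det x+2m\langle Tp,y\rangle+\beta m^2.$$
Nonnegativity along the parabolas $\tau^2c+\tau y+\frac12\|y\|^2p$ ($\tau\in\mathbb R$), which lie in $K$, removes the middle term.

Conversely, let $Q$ have the stated form. If $\beta=0$, it is of type (c). If $\beta>0$, then $Z=\mathbb R_+c$, and only the case $\langle q,c\rangle=0$ needs attention. Boundedness along the same parabolas gives $q\in\mathbb Rp$, and the minimum is then attained on $\mathbb R_+p$. ∎

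In higher rank, flatness is not sufficient, and we do not classify all operators with the Frank–Wolfe property. The following example shows that this property is not determined by $Z$ and the forms $Q_d$.

**Example.** Consider real symmetric $4\times4$ matrices. Let $\theta(v,w)=v^{\mathsf T}\Theta w$ be the alternating form $v_1w_2-v_2w_1+v_3w_4-v_4w_3$, and put $R(x)=-\frac12\operatorname{tr}(\Theta x\Theta x)$. If $x=\sum y_iy_i^{\mathsf T}$, then
$$R(x)=\sum_{i<j}\theta(y_i,y_j)^2\ge0.$$
Let $x'$ be $x$ with its first row and column deleted, and put
$$Q^{(1)}(x)=R(x)+\|x'\|^2,\qquad Q^{(2)}(x)=R(x)+(\operatorname{tr}x')^2.$$
For both forms, $Z$ is the ray through $d=e_1e_1^{\mathsf T}$, and $Q_d=0$.

Let $E=\operatorname{diag}(0,1,1)$. The infimum of $R(x)+\|x'-E\|^2$ on $K$ is $0$: take $y_1=e_3+te_1$ and $y_2=e_4-t^{-1}e_2$, and let $t\to\infty$. But $x\in K$ and $x'=E$ force $R(x)=1$. So $Q^{(1)}$ lacks the Frank–Wolfe property.

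On the other hand, suppose that $Q^{(2)}+\langle q,\cdot\rangle$ is bounded below on $K$. Then either $q_{11}>0$ or the first row of $q$ vanishes. So $v^{\mathsf T}qv$ attains a minimum $\kappa$ on $\{v:v_2^2+v_3^2+v_4^2=1\}$, say at $\bar v$. On $K$ the functional is at least $(\operatorname{tr}x')^2+\kappa\operatorname{tr}x'$, with equality on the ray through $\bar v\bar v^{\mathsf T}$. So $Q^{(2)}$ has the property.

## 4. AN APPLICATION TO COMPLEMENTARITY PROBLEMS

Following [7, 8], write $GLCP(T,K,q)$ for the problem of finding $x$ that satisfies (2.1). For our operators, $Z$ is the solution set of $GLCP(T,K,0)$.

On the nonnegative orthant, a standard form of Lemke's theorem says that a problem with a copositive matrix is solvable whenever $q$ is nonnegative on the solutions of the homogeneous problem [2, Theorem 3.8.6]. Sufficient conditions for solvability on symmetric cones can be found in [12].

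**THEOREM 3.** *Let $T$ be self-adjoint and copositive on an irreducible symmetric cone $K$ of rank at least two. Then $GLCP(T,K,q)$ is solvable for every $q\in Z^*$ if and only if one of (a), (b), (c) in Theorem 1 holds. In every other case there is a $q$ such that $GLCP(T,K,q)$ has no solution, although $GLCP(T,K,q+\varepsilon e)$ has one for every $\varepsilon>0$.*

**PROOF:** In cases (a), (b) and (c), Theorem 1 gives a minimiser of $f_q$ for each $q\in Z^*$, and twice this minimiser solves the problem. The converse part of the proof of Theorem 1 used only the solvability of (2.1) on $Z^*$. So in every other case some $q\in Z^*$ gives an unsolvable problem. For this $q$ and $\varepsilon>0$, the element $q+\varepsilon e$ is positive on $Z\setminus\{0\}$. Hence $f_{q+\varepsilon e}$ attains its minimum, and the perturbed problem is solvable. ∎

**Remark.** For a nonconvex $Q$, a solution of the complementarity problem need only correspond to a stationary point of $f_q$. Theorems 1 and 3 show that if stationary points exist for every $q\in Z^*$, then so do global minimisers.
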